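# A Square-Root Law for the Age of Information in CSMA Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Idealized Carrier Sense Multiple Access (CSMA) is throughput optimal on every conflict graph. We study how far it is from being age optimal. Suppose that back-off times are exponential and that transmission times have unit mean and are either all constant or all exponential. We prove that, for every graph and all back-off rates, the total average age is at least of order $\sum_v\sqrt{d_v}$, where $d_v$ is the degree of link $v$. We then compare optimized CSMA with the best centralized non-preemptive scheduler, in the worst case over link weights. On every graph the ratio is $\Omega(\sqrt\sigma/\log 2\sigma)$ and $O(\sigma)$, where $\sigma$ is the number of leaves of the largest induced star. For exponential transmission times, both exponents are attained up to logarithmic factors. Finally, for constant transmission times, we give a slot-synchronized modification of CSMA that exchanges no messages and whose long-run age is arbitrarily close to the centralized optimum on every graph.

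## I. Introduction

The Age of Information (AoI) [2] measures how old a monitor's knowledge of a source is. Sources often share a channel without a coordinator, so it matters how much freshness a distributed access scheme can deliver. For throughput the answer is known: CSMA with suitable back-off rates attains the interior of the capacity region of any conflict graph [3].

Maatouk, Assaad and Ephremides [1] asked the corresponding question for the age. They computed the average age of CSMA when all links interfere with each other, optimized the back-off rates, and found a two-link example in which Round Robin does better. Their work leaves two questions about general networks: how much does optimized CSMA lose, and can another distributed scheme avoid the loss?

Later age-aware protocols, such as Fresh-CSMA [4], threshold CSMA [5] and frame-based access [6], address a single shared channel. For general interference, Talak, Karaman and Modiano studied centralized policies [7] and slotted access without carrier sensing [8]. Starvation in CSMA has been analyzed at large back-off rates, in heavy traffic, and on partite graphs [9]–[11]. These analyses rely on bottlenecks in the state space and do not say what remains on an arbitrary graph once the rates are tuned for the age. We know of no earlier bounds on that optimum that hold for every graph and have sharp exponents.

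We prove four results.

1. With exponential back-offs, the formula of [1], extended to general transmission times, is a lower bound on every conflict graph. A link pays for its neighbors' transmissions as if they were sequential, even when they overlap. A second bound, in terms of transmission-time variances, covers all back-off laws with a density. Both give square-root laws (Theorem 1 and Corollary 1).
2. For constant or exponential transmission times of unit mean, CSMA is within a constant factor of the optimal weighted age on a family of graphs, for all weights, exactly when the induced stars of the family have bounded size (Theorem 2).
3. For exponential transmission times, the exponents in these statements are sharp. Our example for the square root is a network in which additional interferers reduce the age polynomially (Theorem 3).
4. For constant transmission times and synchronized slots, carrier sensing with frame memory approaches the centralized optimum on every graph (Theorem 4).

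The lower bounds rest on the time reversibility of CSMA [12], used in the spirit of the forward–backward argument of Lyons and Zheng [13]. The size of the largest induced star is the interference degree from the theory of maximal scheduling [14]. Our modified scheme borrows from Huang and Lin [15] the idea of slowly adapting many schedules at once and alternating among them. They used it to optimize throughput utility with low delay.

Section II describes the model and Section III contains the analysis. Section IV evaluates the bounds on an example, and Section V concludes.

## II. System Model

The $N$ links are the vertices of a conflict graph $G$ with at least one edge. Adjacent links cannot transmit together. We write $\mathcal N[v]$ for the set consisting of $v$ and its $d_v$ neighbors. Let $\sigma$ be the largest $k$ such that $G$ has an induced $K_{1,k}$. At most $\sigma$ links of $\mathcal N[v]$ can be active at once.

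A transmission of link $v$ has length $S_v>0$, with mean $\tau_v$ and finite variance $s_v^2$. The length is drawn at the start, independently of the past, and the transmission cannot be interrupted. We speak of *unit constant* times if $S_v=1$ for all $v$, and of *unit exponential* times if every $S_v$ is exponential with mean 1.

Updates arrive at $v$ as a Poisson process of rate $\lambda_v$. As in [1], an arrival replaces the packet in service, and a link with nothing new resends its last update. The channel holding time is unaffected, so each completion delivers the latest arrival. A *scheduler* is any causal rule for starting transmissions that does not observe the arrivals. It may be centralized and randomized. If $a_v(t)$ is the time since the last completion of $v$, or since time 0 if there was none, the average age is

$$\overline\Delta_v=\frac1{\lambda_v}+A_v,\qquad A_v=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^Ta_v(t)\,dt .$$

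No scheduler affects $1/\lambda_v$, so we call $A_v$ the age from now on.

In *idealized CSMA*, link $v$ draws an independent back-off time after each transmission. It counts down while no neighbor is active and transmits when the timer expires. Sensing is instantaneous. Back-off times have a density and mean $1/R_v$, and $R_v=0$ means that $v$ stays silent. *Standard CSMA* has exponential back-offs. We evaluate CSMA in the stationary regime of Lemma 1, where $A_v=\mathbb E\,a_v(0)$, and write $f_v$ for the mean number of transmissions of $v$ per unit time.

The *price of CSMA* is

$$\rho(G)=\sup_{w\ge0,\;w\neq0}\ \frac{\inf_{\boldsymbol R}\sum_vw_vA_v(\text{standard CSMA with rates }\boldsymbol R)}{\inf_{\text{schedulers}}\sum_vw_vA_v},$$

where links of weight zero are omitted from the sums.

## III. Theoretical Analysis

### A. Preliminaries

The first lemma is known [12]. We include a proof of the pathwise form that we need.

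**Lemma 1.** *Start idealized CSMA from an independent set $x$ drawn from $\pi(x)\propto\prod_{v\in x}R_v\tau_v$, with the ongoing transmissions and back-offs independently in renewal equilibrium. Then the activity process is stationary, and its law is invariant under time reversal.*

*Proof.* Describe a trajectory on $[0,T]$ by the start times and lengths of the transmissions that meet this interval. Give each transmission of $v$ the reference measure $dt\,\mathbb P(S_v\in dS)$, which is invariant under $(t,S)\mapsto(T-t-S,S)$.

We have $\pi(x)\propto\prod_{v\in x}\tau_v\prod_{v\notin x}R_v^{-1}$, and these factors cancel the normalizing constants of the equilibrium laws. The density of a conflict-free trajectory is therefore proportional to a product with one factor for each maximal silent interval of each link in $[0,T]$. Let $b$ be the time spent counting down in such an interval, and let $\gamma$ and $\overline\Gamma$ be the link's back-off density and tail. The factor is $\gamma(b)$, $\overline\Gamma(b)$ or $\int_b^\infty\overline\Gamma$, according as the interval touches zero, one or both ends of $[0,T]$.

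This density is unchanged by $t\mapsto T-t$. Invariance under all these reflections implies stationarity, so the process extends to the whole real line. ∎

The second lemma constrains every scheduler. Its first two conclusions are continuous-time forms of familiar facts [7].

**Lemma 2.** *If a scheduler has ages $A_v^*$, there is a vector $f^*$ such that $(f_v^*\tau_v)_v$ lies in the convex hull of the independent sets and, for every $v$,*

$$A_v^*\ge\frac1{2f_v^*},\qquad \sum_{u\in\mathcal N[v]}f_u^*\,\mathbb E S_u^2\le2\sigma A_v^* .$$

*Proof.* Let $n_v(T)$ count the starts of $v$ in $[0,T]$, and let $f^*$ be a subsequential limit of the bounded vectors $\mathbb E\,n(T)/T$. The completions of $v$ cut $[0,T]$ into at most $n_v(T)+1$ pieces, so $\int_0^Ta_v\ge T^2/(2n_v(T)+2)$. Jensen's inequality gives the first bound.

Now truncate at length $K$ each transmission that starts in $[0,T]$. The truncated transmissions lie in $[0,T+K]$ and do not conflict. Lengths are independent of the decisions to start, so $(f_v^*\,\mathbb E[S_v\wedge K])_v$ lies in the convex hull. Also, $a_v(t)$ is at least the elapsed time of each of the at most $\sigma$ ongoing transmissions in $\mathcal N[v]$. Integration gives $\frac12\sum_{u\in\mathcal N[v]}f_u^*\,\mathbb E[(S_u\wedge K)^2]\le\sigma A_v^*$. Let $K\to\infty$. ∎

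### B. Average age bounds

**Theorem 1.** *Under idealized CSMA on any conflict graph, every link satisfies*

$$A_v\ \ge\ \frac1{2f_v}+\frac12\sum_{u\in\mathcal N[v]}f_us_u^2 .\tag{1}$$

*If the back-offs are exponential, then*

$$A_v\ \ge\ \frac1{f_v}-\tau_v+\frac12\sum_{u\in\mathcal N[v]}f_u\,\mathbb E S_u^2 .\tag{2}$$

*Proof.* Assume $A_v<\infty$. The completions of $v$ cut time into cycles. Let $\mathbb E^\circ$ be the Palm expectation for a typical cycle $(0,Y]$, and $\mathbb E_u$ that for a typical transmission $[t,t+S]$ of $u$. The exchange and inversion formulas [16] state that, for nonnegative or integrable stationary functionals $\Phi$,

$$f_v\,\mathbb E^\circ\!\!\sum_{\substack{\text{transmissions of }u\\ \text{in the cycle}}}\!\!\Phi=f_u\,\mathbb E_u\Phi,\qquad f_v\,\mathbb E^\circ\!\int_0^Y\Phi(t)\,dt=\mathbb E\,\Phi(0).\tag{3}$$

In particular $\mathbb E^\circ Y=1/f_v$, the number $n_u$ of transmissions of $u$ in the cycle has mean $f_u/f_v$, and

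$$A_v=\frac1{2f_v}+\frac{f_v}2\operatorname{Var}^\circ Y .\tag{4}$$

We bound this variance by projecting $Y$ onto orthogonal martingales.

*Transmission lengths.* For $u\in\mathcal N[v]$, let $M_u$ be the sum of $S-\tau_u$ over the transmissions of $u$ in the cycle. Whether a transmission belongs to the cycle is known before its length is drawn. The terms are thus martingale differences, so the $M_u$ are centered and mutually orthogonal, with

$$\mathbb E^\circ M_u^2=s_u^2f_u/f_v .$$

Each transmission of $u$ lies inside one cycle. Hence $\tau_un_u\le Y+|M_u|$ is square integrable, which justifies the uses of (3) below.

Let $a(t)$ be the time since the last completion of $v$ strictly before $t$, and $b(t)$ the time until the first one strictly after $t$. The cycle containing a transmission $[t,t+S]$ of $u$ has length

$$Y=a(t)+S+b(t+S)\quad(u\ne v),\qquad Y=a(t)+S\quad(u=v).\tag{5}$$

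Under $\mathbb E_u$, the length $S$ is independent of $a(t)$, which depends only on the past. By Lemma 1 the same statement holds in reversed time, so $S$ is also independent of $b(t+S)$. Therefore

$$f_v\,\mathbb E^\circ[YM_u]=f_u\,\mathbb E_u[Y(S-\tau_u)]=f_us_u^2 .$$

Bessel's inequality gives $\operatorname{Var}^\circ Y\ge\sum_{u\in\mathcal N[v]}s_u^2f_u/f_v$. With (4), this proves (1).

*Start times.* Suppose now that back-offs are exponential. Let $I_u(t)$ indicate that no link of $\mathcal N[u]$ is active. The starts of $u$ have intensity $R_uI_u$. Put

$$M_u'=n_u-R_u\int_0^YI_u(t)\,dt .$$

These stopped martingales are centered, with $\mathbb E^\circ M_u'^2=f_u/f_v$. They are orthogonal to each other and to all the $M_u$, because distinct links never start together and $S-\tau_u$ has conditional mean zero.

The intensity formula, applied forward and then in reversed time, gives

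$$R_u\,\mathbb E[I_u(0)a(0)]=f_u\,\mathbb E_u\,a(t),\qquad R_u\,\mathbb E[I_u(0)b(0)]=f_u\,\mathbb E_u\,b(t+S).$$

The cycle containing time 0 has length $a(0)+b(0)$. By (3),

$$f_v\,\mathbb E^\circ[YM_u']=f_u\,\mathbb E_u\big[Y-a(t)-b(t+S)\big].$$

By (5), the right side equals $f_u\tau_u$ for $u\ne v$, and $f_v(\tau_v-1/f_v)$ for $u=v$. Bessel's inequality for both families yields

$$\operatorname{Var}^\circ Y\ge\Big(\frac1{f_v}-\tau_v\Big)^2+s_v^2+\sum_{u\in\mathcal N[v]\setminus\{v\}}\frac{f_u}{f_v}(s_u^2+\tau_u^2).$$

Substituting in (4) gives (2). ∎

**Corollary 1 (square-root law).** *For every conflict graph and all rates, idealized CSMA satisfies*

$$\sum_vA_v\ge\sum_vs_v\sqrt{d_v+1},$$

*and standard CSMA satisfies*

$$\sum_vA_v\ge\sum_v\Big(\sqrt{2(d_v+1)\,\mathbb E S_v^2}-\tau_v\Big).$$

*Proof.* Sum (1) or (2) over $v$. Link $u$ belongs to $d_u+1$ of the sets $\mathcal N[v]$. Minimize over each $f_u$ separately. ∎

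**Remark 1.** For exponential transmission times of rates $H_u$, the right side of (2) is $1/f_v-1/H_v+\sum_{u\in\mathcal N[v]}f_u/H_u^2$. On a complete graph this is exactly the age found in [1], apart from the term $1/\lambda_v$. Thus, at given transmission frequencies, spatial reuse among the neighbors of a link never brings its age below the single-domain formula.

### C. Average age minimization

**Theorem 2.** *For every conflict graph and all transmission-time laws with finite variance,*

$$\rho(G)\le8\sigma+1 .$$

*In the other direction, for every conflict graph,*

$$\rho(G)\ge\frac{\sqrt\sigma}2\ \ \text{(unit constant times)},\qquad \rho(G)\ge\frac{\sqrt\sigma}{8+6\ln\sigma}\ \ \text{(unit exponential times)}.$$

*The last bound remains true if each link may choose any back-off law with a density.*

*Proof.* Take any scheduler, let $f^*$ be as in Lemma 2, and run standard CSMA with $R_u=f_u^*/(2\sigma)$. Fix $v$ with $A_v^*<\infty$. Lemma 2 gives

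$$\sum_{u\in\mathcal N[v]}R_u\tau_u\le\frac12,\qquad\sum_{u\in\mathcal N[v]}R_u\,\mathbb E S_u^2\le A_v^*,\qquad\frac1{R_v}\le4\sigma A_v^* .$$

By Lemma 1, $A_v=\mathbb E\omega$, where $\omega$ is the first start of $v$ after time 0. Let $W$ be the total residual length of the transmissions in $\mathcal N[v]$ at time 0. Since $f_u\le R_u$,

$$\mathbb EW=\frac12\sum_{u\in\mathcal N[v]}f_u\,\mathbb ES_u^2\le\frac{A_v^*}2.$$

At every instant before $\omega$, either $v$ counts down or a link of $\mathcal N[v]$ transmits. New transmissions of $u$ start at rate at most $R_u$. Hence, for every $t$,

$$\mathbb E[\omega\wedge t]\le\frac1{R_v}+\mathbb EW+\frac12\,\mathbb E[\omega\wedge t].$$

Letting $t\to\infty$ gives $A_v\le(8\sigma+1)A_v^*$, which proves the upper bound.

For the lower bounds, take an induced star with $\sigma$ leaves. Give its center weight 1, each leaf weight $1/\sigma$, and all other links weight 0. By (2) for constant times, or (1) for exponential times, the center has age at least $\frac12\sum_{\text{leaves}}f_u$. Each leaf has age at least $1/(2f_u)$. Whatever rates the other links use, the weighted age is at least

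$$\sum_{\text{leaves }u}\Big(\frac{f_u}2+\frac1{2\sigma f_u}\Big)\ge\sqrt\sigma .$$

We compare this with a scheduler for any induced bipartite subgraph whose sides have at most $\sigma$ links. It starts all links of one side, waits until they have finished, and switches sides. With unit constant times, each of these links has age 1. With unit exponential times, a full round $Y$ has mean in $[2,\,2+2\ln\sigma]$ and variance below 4. Every such link completes once per round, so its age is at most

$$\mathbb EY+\frac{\mathbb EY^2}{2\,\mathbb EY}\le4+3\ln\sigma.\tag{6}$$

The weights sum to 2, and the claims follow. ∎

For either unit law, the price is therefore bounded on a family of graphs if and only if $\sigma$ is bounded. For example, it is at most 41 on unit disk graphs, where $\sigma\le5$. The next theorem shows that neither exponent of $\sigma$ can be improved for exponential times.

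**Theorem 3.** *Assume unit exponential times and standard CSMA. There are absolute constants $c,C>0$ with the following properties.*

*(a) On $K_{n,n}$, for large $n$, every choice of rates gives a total age of at least $cn^2/\ln n$. Hence $\rho(K_{n,n})\ge c\,\sigma/\ln^2\sigma$.*

*(b) For arbitrarily large $N$, there is a conflict graph on $N$ links, containing an induced $K_{n,n}$ with $n\ge cN$, and there are rates for which every link has age at most $C\sqrt N\ln^5N$. On this graph $\rho(G)\le C\sqrt\sigma\ln^5\sigma$, and Corollary 1 is tight up to a factor $C\ln^5N$.*

*Proof.* See Appendix A. ∎

**Remark 2.** Left alone, the links of $K_{n,n}$ have mean age $\Omega(n/\log n)$ however they are tuned. After $O(n)$ suitable interferers are added, all links, old and new, have age $O(\sqrt n\log^5n)$. So the optimized age is not monotone under adding links, and a lower bound for an isolated star does not transfer to a graph that contains it. This is why Theorem 2 needs Theorem 1.

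### D. A modified CSMA scheme

We now avoid the square-root law by letting links remember and repeat good transmission times. Assume constant lengths $S_v=\tau_v$, possibly unequal, and weights $w_v>0$.

The links share slots of length $\delta$, a frame of $F$ slots, and parameters $\beta>0$ and $\eta\in(0,1)$. Let $\ell_v=\lfloor\tau_v/\delta\rfloor+1$. When $v$ starts in a slot, it does so after a uniform back-off in $(0,\ell_v\delta-\tau_v)$. Its transmission then meets exactly $\ell_v$ consecutive slots.

Link $v$ keeps a set $P_v\subseteq\mathbb Z_F$ of reserved start positions, initially empty. If the cyclic gaps of a set $P$ are $g_1,g_2,\dots$ slots, define

$$J_v(P)=\frac{w_v\delta}{2F}\sum_ig_i^2,\qquad\alpha_v(P,P')=\min\big\{1,\,e^{-\beta(J_v(P')-J_v(P))}\big\},$$

with $\alpha_v(\emptyset,\cdot)=1$. In slot $t$, with $j=t\bmod F$, link $v$ acts as follows.

1. **If $j\in P_v$:** provided $|P_v|\ge2$, it releases $j$ with probability $\eta\,\alpha_v(P_v,P_v\setminus\{j\})$. If it keeps $j$, it transmits.
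2. **If $j\notin P_v$ and $\mathcal N[v]$ was silent in slots $t-F,\dots,t-F+\ell_v-1$:** it attempts with probability $\eta\,\alpha_v(P_v,P_v\cup\{j\})$. If it attempts and $\mathcal N[v]$ stays silent from the beginning of slot $t$ until its back-off expires, it transmits and adds $j$ to $P_v$.

Apart from the four common parameters, a link uses only its own weight, its own packet length and carrier sensing.

**Theorem 4.** *For every conflict graph, all constant transmission times, all positive weights and every $\varepsilon>0$, there are $\delta,F,\beta,\eta$ for which this scheme has no collisions and its weighted age is at most $1+\varepsilon$ times the infimum over all schedulers.*

*Proof.* See Appendix B. ∎

The parameters depend on the instance, and we give no bound on the convergence time. For exponential times we have a weaker guarantee. It uses an offline computation, as [1] does, and a shared random seed.

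**Proposition 1.** *Assume unit exponential times. Take any scheduler, with $A^*$ and $f^*$ as in Lemma 2. Every $\theta=\ln(2\sigma)$ time units, draw a fresh independent set that contains each $v$ with probability $f_v^*$, and let each member start if $\mathcal N[v]$ is silent. Then $A_v\le20\ln(2\sigma)\,A_v^*$ for every $v$.*

*Proof.* Just after a draw, at most $\sigma$ links of $\mathcal N[v]$ are active. They all finish before the next draw with probability at least $1/2$. Link $v$ is then selected with probability $f_v^*$, and it finishes within time $\theta$ with probability at least $1/2$. So each successive window of length $2\theta$ contains a completion with conditional probability at least $f_v^*/4$. Hence $A_v\le2\theta(1+4/f_v^*)\le10\theta/f_v^*\le20\theta A_v^*$. ∎

## IV. Numerical Results

Table I evaluates Corollary 1 for unit constant times on an arbitrary $d$-regular bipartite graph. No simulation is involved. Alternating between the two sides gives every link age 1. This is optimal by Lemma 2, since $f_u^*+f_v^*\le1$ on each edge of a perfect matching.

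| Degree $d$ | Standard CSMA, any rates | Modified CSMA | Optimum |
|---|---|---|---|
| 7 | $\ge3$ | $\le1+\varepsilon$ | 1 |
| 31 | $\ge7$ | $\le1+\varepsilon$ | 1 |
| 127 | $\ge15$ | $\le1+\varepsilon$ | 1 |

*Table I: Mean age per link.*

## V. Conclusion

The small gap between CSMA and Round Robin observed in [1] becomes polynomial on general conflict graphs. For unit constant or unit exponential times, the price of standard CSMA lies between $\sqrt\sigma$ and $\sigma$ up to logarithmic factors, and for exponential times both extremes occur. For constant times, synchronized slots and frame memory remove the gap in the long run without messages. The exact logarithmic factors, and the best distributed scheme for random transmission times, remain open.

## Appendix A: Proof of Theorem 3

The constants $c,C$ are absolute and may change from line to line. The active set is a reversible Markov chain with stationary law $\pi$ and Dirichlet form

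$$\mathcal E(g)=\sum_u\mathbb E(\nabla_ug)^2,\qquad\nabla_ug(x)=g(x)-g(x\setminus\{u\}).$$

Call $g$ *$v$-null* if it vanishes whenever $v$ is active. For positive rates,

$$A_v=1+\max_{g\ v\text{-null},\ g\not\equiv0}\frac{(\mathbb Eg)^2}{\mathcal E(g)}.\tag{7}$$

This is the usual extremal principle for hitting times [17]. Indeed, $A_v$ is the mean time to the next start of $v$. The mean hitting time $\psi(x)$ of $\{v\text{ active}\}$ satisfies $\mathcal E(\psi,g)=\mathbb Eg$ for $v$-null $g$, so Cauchy–Schwarz identifies the maximum as $\mathbb E\psi$. The event $\{v\text{ active}\}$ has probability $f_v$. On it, the state is distributed as just after a typical start of $v$, so it contributes $f_v\cdot(1/f_v)=1$.

### Part (a)

We may assume that all rates are positive. Let $U$ be one side, and let $p$ be the probability that the other side is silent. Given that event, the links $u\in U$ are independently active with probabilities $r_u=R_u/(1+R_u)$. Put $s=\sum_Ur_u\le n$, so that $\sum_Uf_u=ps$.

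If $ps\le4\ln n$, then $\sum_UA_u\ge\sum_U1/(2f_u)\ge n^2/(8\ln n)$.

Otherwise $s>4\ln n$ and $p\ge1/n$. Let $g$ indicate that some link of $U$ is active, which is the bottleneck used in [10]. Then $\mathbb Eg\ge p(1-e^{-s})$ and

$$\mathcal E(g)=p\sum_{u\in U}r_u\prod_{u'\in U\setminus\{u\}}(1-r_{u'})\le pse^{1-s}.$$

By (7), every $v\notin U$ has $A_v\ge cpe^s/s\ge cn^2$. This proves the bound on the total age. The bound on $\rho$ follows from (6).

### Part (b)

We build many small cliques whose states stay close to a common level. This level moves over a wide range with no barrier, and when it is low a constant fraction of all links are silent together.

**Step 1: Construction.** Let $L$ be a large multiple of 16, and set $m=\lceil e^{L/8}\rceil$ and $M=2mL$.

There are $m$ *registers*. Each is a clique with one link for every pair

$$(k,a)\in\{-L,\dots,L\}\times\{0,\dots,L-1\}$$

except $(L,0)$. The state of a register is the label of its active link, or $(L,0)$ if it is silent. Link $(k,a)$ has rate $\phi(k)/\phi(L)$, where $\phi(k)=e^{-k^2/(2L)-k}$.

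Each register has $2L$ *ports*, which are labels rather than links. In state $(k,a)$:

- the *fixed* port $j\in\{-L+1,\dots,0\}$ is open if $j\le k$;
- among the $L$ *rotating* ports, indexed by $\mathbb Z_L$, the ports $a+1,\dots,a+k$ are open if $k>0$, and none is open otherwise.

Exactly $L+k$ ports are open.

For each ordered pair of the $M$ ports, including equal ports, add one link called a *coupler*, with rate $r=e^{1/M}-1\in[1/M,2/M]$. It is adjacent exactly to the register links whose state closes one of its ports. A coupler is thus unblocked precisely when both its ports are open. We call this network $G_0$. It has $\Theta(M^2)$ links.

**Step 2: The stationary law.** Let $z=((k_i,a_i))_{i\le m}$ list the register states, and let $K=\sum_ik_i$. Given $z$, the $(K+mL)^2$ unblocked couplers are independently active with probability $r/(1+r)$. Summing over them gives the factor $e^{(K+mL)^2/M}$. The law of $z$ is therefore

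$$\mu(z)\ \propto\ \exp\Big(-\frac{\sum_ik_i^2}{2L}+\frac{K^2}{2mL}\Big)\ \propto\ \int_{\mathbb R}\prod_ie^{-(k_i-\theta)^2/(2L)}\,d\theta .\tag{8}$$

This is a Hubbard–Stratonovich representation; see [18] for its use in functional inequalities. We adjoin $\theta$ to the probability space, independent of the couplers given $z$. Given $\theta$, all $k_i$ and $a_i$ are independent, $a_i$ is uniform, and

$$\mathbb P(k_i=k\mid\theta)=\frac{e^{-(k-\theta)^2/(2L)}}{\zeta(\theta)},\qquad\zeta(\theta)=\sum_{|k|\le L}e^{-(k-\theta)^2/(2L)} .$$

The density of $\theta$ is the even function $h\propto\zeta^m$. We claim that

$$\int_\theta^\infty h\le CL\,h(\theta)\quad(\theta\ge0),\qquad h(\theta)\ge\frac cL\quad(|\theta|\le L/2).\tag{9}$$

By Poisson summation, the sum defining $\zeta$, extended to all $k\in\mathbb Z$, equals $\sqrt{2\pi L}+O(1/m)$. For $\theta\in[0,L]$, the terms with $k<-L$ total $O(1/m)$, the terms with $k>L$ increase with $\theta$, and $\zeta(\theta)\ge1/2$. For $0\le\theta\le\theta'\le L$ we get $\zeta(\theta')\le(1+C/m)\zeta(\theta)$, and so $h(\theta')\le Ch(\theta)$. For $\theta\ge L$ and $y\ge0$, termwise comparison gives $\zeta(\theta+y)\le e^{-y^2/(2L)}\zeta(\theta)$. These two facts prove the first part of (9).

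Taking $\theta=0$ there gives $h(0)\ge c/L$. For $|\theta|\le L/2$, the terms with $|k|>L$ total $O(e^{-L/8})=O(1/m)$, so $h(\theta)\ge c\,h(0)$. This proves the second part.

**Step 3: A Poincaré inequality.** We show that every function $g$ of the active set satisfies

$$\mathbb E\operatorname{Var}(g\mid\theta)\le CL^2\,\mathcal E(g),\qquad\operatorname{Var}g\le CmL^4\,\mathcal E(g).\tag{10}$$

The couplers are independent given $z$, so tensorization of the variance gives $\mathbb E\operatorname{Var}(g\mid z)\le\mathcal E(g)$. Put $\bar g(z)=\mathbb E[g\mid z]$. A *move* $z\to z'$ raises one $k_i$ or one $a_i$ by 1. We first prove

$$\mathcal D:=\sum_{z\to z'}\mu(z)\big(\bar g(z')-\bar g(z)\big)^2\le C\,\mathcal E(g).\tag{11}$$

A move in register $i$ changes the status of at most two ports. Let $\mathcal C$ be the set of at most $4M$ couplers using them. Given $z$ or $z'$, all of $\mathcal C$ is silent with probability at least $e^{-4}$. The remaining couplers are independent of $\mathcal C$ and have the same law in both cases. Let $g_0(z)=\mathbb E[g\mid z,\ \mathcal C\text{ silent}]$. Conditioning on the remaining couplers and tensorizing over $\mathcal C$ gives

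$$\big(\bar g(z)-g_0(z)\big)^2\le e^4\sum_{u\in\mathcal C}\mathbb E[(\nabla_ug)^2\mid z],$$

and likewise for $z'$.

Next take two configurations over $z$ and $z'$ with $\mathcal C$ silent and the same remaining couplers. They coincide once register $i$ is silenced. Hence

$$\big(g_0(z)-g_0(z')\big)^2\le2e^4\sum_{u\in\text{register }i}\Big(\mathbb E[(\nabla_ug)^2\mid z]+\mathbb E[(\nabla_ug)^2\mid z']\Big).$$

By (8), $\mu(z)\le e^2\mu(z')$. Each $z$ is an endpoint of at most four moves per register, and each coupler uses at most two registers. Summing over moves proves (11).

Any unimodal law $\nu$ on at most $2L+1$ consecutive integers satisfies

$$\operatorname{Var}_\nu\varphi\le2L\sum_j\nu(\le j)\,\nu(>j)\big(\varphi(j+1)-\varphi(j)\big)^2\le4L^2\sum_j\nu(j)\big(\varphi(j+1)-\varphi(j)\big)^2,$$

where $j$ and $j+1$ range over the support. The first inequality is Cauchy–Schwarz along the path. The second holds because one of the two tails is at most $2L\,\nu(j)$. Tensorize over the $k_i$ and $a_i$ given $\theta$, and average over $\theta$. This gives $\mathbb E\operatorname{Var}(\bar g\mid\theta)\le4L^2\mathcal D$, and the first part of (10) follows.

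For the second part, let $\Psi(\theta)=\mathbb E[g\mid\theta]$. Then $\Psi'=\operatorname{Cov}(g,K\mid\theta)/L$ and $\operatorname{Var}(K\mid\theta)\le mL^2$, so $\Psi'^2\le m\operatorname{Var}(g\mid\theta)$. Integration by parts on each half-line, with (9), gives

$$\int(\Psi-\Psi(0))^2h\le CL\int|\Psi-\Psi(0)|\,|\Psi'|\,h.$$

By Cauchy–Schwarz, $\operatorname{Var}\Psi\le CL^2\,\mathbb E\Psi'^2\le CmL^4\mathcal E(g)$. Adding $\mathbb E\operatorname{Var}(g\mid\theta)$ proves (10).

**Step 4: Every link is served quickly.** We show that for each link $v$ of $G_0$ and each $v$-null $g$,

$$\mathbb Eg^2\le CmL^6\,\mathcal E(g).\tag{12}$$

For any event $W$, integrating $(\mathbb Eg)^2\le2g^2+2(g-\mathbb Eg)^2$ over $W$ gives

$$\mathbb Eg^2\le\frac3{\mathbb P(W)}\Big(\mathbb E[g^2\mathbf 1_W]+\operatorname{Var}g\Big).\tag{13}$$

Suppose that $v$ is a coupler, and let $W$ be the event that it is unblocked. Since $g$ is $v$-null,

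$$\mathbb E[g^2\mathbf 1_W]=r^{-1}\,\mathbb E(\nabla_vg)^2\le M\,\mathcal E(g).$$

By (9), with probability at least $c/L$ we have $\theta\in[L/2-1,L/2]$ and $k_i>L/2$ in the registers used by $v$. Their fixed ports are then open. A given rotating port is open with conditional probability at least $1/2$, and two given rotating ports of one register are both open with conditional probability at least $1/L$. So $\mathbb P(W)\ge c/L^2$, and (10) and (13) give (12).

Suppose that $v$ is a register link $(k,a)$. Let $W$ be the event that $\theta$ lies in a unit subinterval of $[-L/2,L/2]$ nearest to $k$. Then $\mathbb P(W)\ge c/L$. On $W$ we have $|k-\theta|\le L/2+1$, so $\mathbb P(v\text{ active}\mid\theta)\ge c/(mL^{3/2})$. Apply (13) conditionally on $\theta$, with the event $\{v\text{ active}\}$, and integrate over $W$:

$$\mathbb E[g^2\mathbf 1_W]\le CmL^{3/2}\,\mathbb E\operatorname{Var}(g\mid\theta)\le CmL^{7/2}\,\mathcal E(g).$$

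Again (10) and (13) give (12).

**Step 5: A large set that is often silent.** Let $U$ consist of the couplers whose ports are fixed ports with indices $j>-L/16$ in two different registers. It is an independent set of size $n=m(m-1)(L/16)^2\ge cM^2$. Let $O$ be the event that $U$ is silent.

By (9), $\theta\in[-L/2,-7L/16]$ with probability at least $c$. For such $\theta$ these ports have $j-\theta\ge3L/8$, so each is open with probability at most $Ce^{-9L/128}$. Different registers are independent given $\theta$. The conditional mean number of active links in $U$ is thus at most

$$CM^2r\,e^{-9L/64}=O(Le^{-L/64}).$$

Hence $\pi(O)\ge c$ for large $L$.

**Step 6: Joining two copies.** Let $G$ consist of two copies of $G_0$, with all edges added between the two copies of $U$. Keep the same rates. Then $N=\Theta(m^2L^2)$, and $G$ contains an induced $K_{n,n}$ with $n\ge cN$.

The stationary law of $G$ is proportional to $\pi(x)\pi(y)$ on the pairs with $x\in O$ or $y\in O$. With these unnormalized weights, its Dirichlet form satisfies

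$$\mathcal E_G(g)\ge\sum_{y\in O}\pi(y)\,\mathcal E(g(\cdot,y))+\sum_{x\in O}\pi(x)\,\mathcal E(g(x,\cdot)).$$

By symmetry, take $v$ in the first copy, and let $g$ be $v$-null. Applying (12) for each $y\in O$ gives

$$\Sigma_1:=\sum_{x}\sum_{y\in O}\pi(x)\pi(y)g(x,y)^2\le CmL^6\,\mathcal E_G(g).$$

For each $x\in O$, apply (13) to $g(x,\cdot)$ with $W=O$, and then (10):

$$\sum_{x\in O}\sum_y\pi(x)\pi(y)g(x,y)^2\le C\big(\Sigma_1+mL^4\,\mathcal E_G(g)\big).$$

These two sums cover the state space. After normalization, (7) gives

$$A_v\le1+CmL^6\le C\sqrt N\ln^5N.$$

Every scheduler has $A_v^*\ge1/2$ by Lemma 2, and $\sigma\ge cN$. This gives the bound on $\rho(G)$. At least $cN$ links have degree at least $cN$, so the lower bound of Corollary 1 is at least $cN^{3/2}$. This gives the last claim. ∎

## Appendix B: Proof of Theorem 4

We take $F>6N\max_v\ell_v$ throughout. A reservation $j\in P_v$ occupies the *block* $\{j,\dots,j+\ell_v-1\}\subset\mathbb Z_F$. A configuration $\xi=(P_v)_v$ is *feasible* if distinct blocks of equal or adjacent links are disjoint. Let $\Xi$ be the set of feasible configurations with every $P_v$ nonempty, and put $J(\xi)=\sum_vJ_v(P_v)$.

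**No collisions.** Suppose that $v$ adds, in slot $t$, a block that meets a block currently held by some $u\in\mathcal N[v]$. The latest transmission from the block of $u$ started in a slot between $t-F$ and $t$. It therefore meets slot $t+i-F$ or slot $t+i$ for some $0\le i<\ell_v$. In the first case $v$ sensed it one frame earlier. In the second case $v$ senses it in slot $t$ before starting. Both contradict rule 2. So the configuration stays feasible. Every ongoing transmission belongs to a held block, and hence there are no collisions.

**A nearly optimal configuration exists.** Let $\mathrm{OPT}$ be the infimum of the weighted age, which is positive by Lemma 2. For all large $D$, some sample path of some scheduler has

$$\sum_vw_v\int_0^Da_v\le(1+\varepsilon)D\cdot\mathrm{OPT}.$$

Discard the transmissions unfinished at time $D$, append one transmission of each link in sequence, and repeat periodically.

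The integral $\int_0^Da_v$ is half the sum of the squared pieces into which the completions of $v$ cut $[0,D]$, and this sum is $O(D)$. Our modification lengthens the first and last pieces by a total of $\sum_u\tau_u$, so the sum grows by $O(\sqrt D)$. For large $D$, the periodic schedule has weighted age at most $(1+2\varepsilon)\mathrm{OPT}$.

Stretch time by $1+\varepsilon$. Choose $\delta\in[\varepsilon\tau_{\min}/4,\ \varepsilon\tau_{\min}/2]$ such that the new period is an integer number $F$ of slots. For large $D$ this is possible, and $F>6N\max_v\ell_v$. Each stretched transmission interval of $v$ has length at least $\tau_v+2\delta$, so it contains $\ell_v$ whole slots. Reserve the first such block. Starts move by less than $\delta$, so gaps grow by a factor of at most $1+\varepsilon$. Thus

$$\min_\Xi J\le(1+O(\varepsilon))\,\mathrm{OPT}.$$

Under the Gibbs law $\mu_\beta\propto e^{-\beta J}$ on $\Xi$, the mean of $J$ is at most $\min_\Xi J+\beta^{-1}\ln|\Xi|$. Fix $\beta$ so that this is $(1+O(\varepsilon))\mathrm{OPT}$.

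**The scheme samples the Gibbs law.** Let $Q$ be the generator on feasible configurations that performs each feasible addition, and each release of a reservation other than a link's last, at rate $\alpha_v$. On $\Xi$ it satisfies detailed balance with respect to $\mu_\beta$.

From any configuration, $Q$ can reach any target in $\Xi$. First release until each link holds at most one block. Since $F>6N\max_v\ell_v$, we can greedily choose one temporary block per link, disjoint from the other temporary blocks, from the remaining blocks, and from one selected target block per link. Move every link to its temporary block, and then to its selected target block, always adding before releasing. Finally add the other target blocks.

Let $\xi_n$ be the configuration at the end of frame $n$. It records exactly the starts in that frame, so $(\xi_{n-1},\xi_n)$ is a finite Markov chain. From any state, a change in the next frame has probability $O(\eta)$. If $\xi_{n-1}=\xi_n=\xi$, then the sensing tests permit exactly the feasible additions, and

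$$\mathbb P(\xi_{n+1}=\xi'\mid\xi_{n-1}=\xi_n=\xi)=\eta\,Q(\xi,\xi')+O(\eta^2)\qquad(\xi'\ne\xi).$$

The chain can follow any path of $Q$ with positive probability. It therefore enters $\Xi$ after a time with a geometric tail, and it never leaves.

In a stationary regime, $\mathbb P(\xi_{n-1}\ne\xi_n)=O(\eta)$. The law $\mu^\eta$ of $\xi_n$ thus satisfies $\eta\,\mu^\eta Q=O(\eta^2)$. Since $Q$ is irreducible on $\Xi$, it follows that $\mu^\eta\to\mu_\beta$ as $\eta\to0$.

**The resulting age.** Once the chain is in $\Xi$, consecutive starts of a link are at most $F$ slots apart. Gaps between completions equal gaps between starts. When $\xi_{n-1}=\xi_n$, the gaps ending with a start in frame $n$ are the cyclic gaps of $\xi_n$, up to a back-off error below $\delta$. That error is at most a fraction $\varepsilon$ of the gap. The weighted age is therefore at most

$$(1+\varepsilon)^2\,\mathbb E_{\mu^\eta}J+O(\eta),$$

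which is $(1+O(\varepsilon))\mathrm{OPT}$ for small $\eta$. Rescaling $\varepsilon$ completes the proof. ∎
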